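\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Attainable MMSE Curves in Gaussian Noise: Theory and Examples for Sparse Signals, Binary Signals and Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
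\maketitle

\begin{abstract}
When a signal with dependent components is observed in white Gaussian noise, its minimum mean square error (MMSE) may undergo phase transitions as the signal--to--noise ratio (SNR) varies. We ask which functions of the SNR can arise as the limiting normalized MMSE, when the nature of the components is prescribed and their dependence is arbitrary. The first part of the paper gives three exact answers. If the components are drawn independently, with finite variances, given labels from a finite set (as in sparse signals with Gaussian amplitudes), the attainable curves are those generated by martingales on the probability simplex. For $\pm1$ signals, a curve is attainable if and only if it equals, at each SNR, the MMSE of an i.i.d.\ $\pm1$ signal whose bias is nondecreasing in the SNR. For uniformly drawn codewords of binary linear codes, it is attainable if and only if its ratio to the uncoded MMSE is nonincreasing and at most one. Both monotonicity laws hold at every block length. The second part gives applications. We obtain a Mrs.\ Gerber's lemma between two binary--input Gaussian channels and the least MMSE of an undecodable binary interferer. We also show that on the binary--input Gaussian broadcast channel, encoders that are linear over the binary field do no better than time sharing.
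\end{abstract}

\section{Introduction}

The minimum mean square error (MMSE) of a long signal in Gaussian noise behaves in many ways like the internal energy of a physical system, with the signal--to--noise ratio (SNR) in the role of inverse temperature. Merhav, Guo and Shamai \cite{MGS} developed this analogy by means of the I--MMSE relation \cite{GSV}, and used it to compute a collection of limiting MMSE curves. A random code gives a curve with one jump. A superposition code gives two jumps, and between them it behaves like an i.i.d.\ signal of reduced variance. A tree--structured code may also give two jumps, but between them its MMSE is a fixed fraction of the uncoded one. Their last example is a sparse signal whose support has dependent components.

Such a collection raises an inverse question: {\it what is the complete list of curves that dependence can produce?} We answer it for sparse signals, for binary signals and for binary linear codes.

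The closest earlier work concerns real inputs under a power constraint alone. There, the MMSE of any input crosses that of an i.i.d.\ Gaussian input at most once. This was proved by Guo, Wu, Shamai and Verd\'u \cite{GWSV} for scalars, and by Bustin, Payar\'o, Palomar and Shamai \cite{BPPS} for vectors. Bustin and Shamai \cite{BS} combined it with the superposition curves of \cite{MGS} to find the optimal trade--off between rate and MMSE. For binary signals the Gaussian comparison remains valid, but it is not tight. The curve of a binary code that achieves capacity is known \cite{PSS}, and the area under the curve of any code is fixed by its rate \cite{BN,MMRU}. These facts leave the shape of a general curve undetermined.

We find that the two hierarchical mechanisms of \cite{MGS}, taken with many levels and adapted to the alphabet, are exhaustive.
\begin{itemize}
\item For signals generated from a finite set of labels, every attainable curve is a limit of curves of superposition codes. Theorem~\ref{th:general} describes these curves by a single--letter formula.
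\item For $\pm1$ signals the description reduces to one monotone function. At each SNR, match the normalized MMSE with that of independent spins in an external field. Theorem~\ref{th:binary} shows that this field can only grow with the SNR, and that there is no other restriction on its evolution.
\item For the uniform distribution on a binary linear code, a stronger law holds. Theorem~\ref{th:linear} shows that the ratio of the MMSE to the uncoded MMSE can only decrease, and again there is no other restriction on its evolution. Thus linear codes produce exactly the curves of the tree--structured type.
\end{itemize}

Theorem~\ref{th:general} joins two familiar tools, extrinsic information \cite{MMRU} and superposition coding \cite{Bergmans}. It is a many--SNR relative of the two--channel entropy characterization of Witsenhausen and Wyner \cite{WW}. The main new ingredients are the two finite--length inequalities in Theorems~\ref{th:binary} and~\ref{th:linear}. The first comes from total positivity \cite{Karlin} and the second from the Gaussian logarithmic Sobolev inequality \cite{Gross}. The idea of fixing the codeword of a linear code and applying a functional inequality to the noise is not new. Tillich and Z\'emor \cite{TZ} used it for block error probabilities, and Reeves and Pfister \cite{RPRM} for the extrinsic MMSE of Reed--Muller codes.

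Section~\ref{s:setup} formulates the problem, and Section~\ref{s:spin} collects the properties of a single spin that we need. Section~\ref{s:theory} contains the three characterizations, and Section~\ref{s:examples} their applications. Three lemmas are proved in the appendices.

\section{Notation, Formulation and Preliminaries}
\label{s:setup}

\subsection{Notation}

Vectors are set in boldface, $\bE\{\cdot\}$ denotes expectation, and logarithms are natural. A \emph{curve} is a nonincreasing, right--continuous function $m:(0,\infty)\to[0,\infty)$. A sequence of nonincreasing functions is said to converge to a curve $m$ if it does so at every continuity point of $m$. By monotonicity, convergence on a dense set suffices.

\subsection{Formulation and Preliminaries}

Fix a finite set $\calA$ of labels and, for each $a\in\calA$, a distribution $\nu_a$ on the reals with finite second moment. A \emph{prior} of length $n$ is an arbitrary distribution of a vector $\bS\in\calA^n$. Given $\bS$, the signal components $X_i\sim\nu_{S_i}$ are independent, and we observe
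\begin{equation}
\bY=\bX+\bN,
\end{equation}
where $\bN$ is independent of $(\bS,\bX)$ and has i.i.d.\ $\calN(0,1/\beta)$ components. Three cases are of special interest.
\begin{itemize}
\item \emph{Sparse signals:} $\calA=\{0,1\}$, $\nu_0=\delta_0$ and $\nu_1=\calN(0,\sigma^2)$, as in \cite{MGS}.
\item \emph{Binary priors:} $\calA=\{-1,+1\}$ and $\bX=\bS$.
\item \emph{Linear priors:} binary priors that are uniform on a coset of a subgroup of $\{-1,+1\}^n$, under componentwise multiplication. These are binary linear codes and their cosets, sent with antipodal signaling.
\end{itemize}
We write
\[
M_n(\beta)=\frac1n\bE\|\bX-\bE\{\bX|\bY\}\|^2,\qquad I_n(\beta)=I(\bX;\bY).
\]
A curve $m$ is \emph{attainable} if $M_n$ converges to it for some sequence of priors with $n\to\infty$. It is attainable \emph{with composition} $Q$ if, in addition, the average of the marginals of $S_1,\ldots,S_n$ tends to $Q$. A limit of attainable curves is attainable, by a diagonal argument on a countable dense set of common continuity points. This remains true with a fixed composition, or within the class of linear priors.

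The I--MMSE relation \cite{GSV} reads $I_n'(\beta)=nM_n(\beta)/2$. Hence $I_n$ is concave, and if $I_n/n\to f$ pointwise, then $M_n\to2f'$ wherever $f$ is differentiable. For bounded signals we also use the identity (see \cite{PP,RP})
\begin{equation}
\label{eq:second}
-\frac{\dd}{\dd\beta}\mmse(X_i|\bY)=\sum_{j=1}^n\bE\{\Gamma_{ij}^2\},\qquad \Gamma_{ij}=\mathrm{Cov}(X_i,X_j|\bY).
\end{equation}

Let $\phi(\pi,\beta)$ be the MMSE for $n=1$ when the label has distribution $\pi$. It is concave in $\pi$, being a minimum of linear functions. It is nonincreasing in $\beta$, and it is jointly continuous by dominated convergence.

All SNR values can be realized on one probability space. Put $\bxi(\beta)=\beta\bX+\bB(\beta)$, where $\bB$ is an independent standard Brownian motion. Then $\bxi(\beta)/\beta$ is the channel output at SNR $\beta$, and it is a sufficient statistic for the path up to time $\beta$. Let $J$ be an independent uniform index, and define the \emph{extrinsic distribution}
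\[
\Pi^{(n)}_\beta=\Pr\{S_J=\cdot\mid J,\ \xi_j(t),\ j\ne J,\ t\le\beta\}.
\]
This is a martingale in $\beta$, whose mean is the average marginal. Given $J$ and $S_J$, the pair $(X_J,\xi_J)$ is independent of the other observations. Therefore
\begin{equation}
\label{eq:extrinsic}
M_n(\beta)=\bE\{\phi(\Pi^{(n)}_\beta,\beta)\}.
\end{equation}

\section{Background: A Single Spin in an External Field}
\label{s:spin}

Consider one spin $X\in\{-1,+1\}$ in a field $h$, so that $P(x)=e^{hx}/(2\cosh h)$. The variable $\xi=\beta Y$ has density $e^{-\beta/2}\cosh(h+\xi)/\cosh h$ relative to $\calN(0,\beta)$. The posterior is that of a spin in the field $h+\xi$, and its variance is $V=\sech^2(h+\xi)$. With $Z\sim\calN(0,1)$, define
\[
u_k(h)=\bE\{\sech^k(h+\sqrt\beta Z)\},\qquad \kappa(h)=\frac{u_3(h)}{u_1(h)},\qquad \tau(h)=-\frac{u_1'(h)}{u_1(h)},
\]
where the dependence on $\beta$ is suppressed. The MMSE of the spin is
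\begin{equation}
\label{eq:eps}
\epsilon(h,\beta)=\bE\{V\}=\frac{e^{-\beta/2}u_1(h)}{\cosh h},
\end{equation}
and by \eqref{eq:second},
\begin{equation}
\label{eq:rate}
-\frac{\partial\epsilon(h,\beta)}{\partial\beta}=\bE\{V^2\}=\kappa(h)\,\epsilon(h,\beta).
\end{equation}
Thus $\kappa(h)$ is the rate at which the MMSE decays.

The functions $\epsilon$ and $\kappa$ are even in $h$, and $\tau$ is odd. The function $u_1$ is a convolution of symmetric unimodal functions, so $\tau(h)\ge0$ for $h\ge0$. Hence $\partial\ln\epsilon/\partial h=-\tau(h)-\tanh h<0$ for $h>0$. With the convention $\epsilon(\pm\infty,\beta)=0$, the map $h\mapsto\epsilon(h,\beta)$ is a decreasing homeomorphism of $[0,\infty]$ onto $[0,\epsilon(0,\beta)]$. The mutual information of the spin is
\[
C(h,\beta)=\frac12\int_0^\beta\epsilon(h,t)\,\dd t,
\]
and $C(\beta)=C(0,\beta)$ is the capacity of the binary--input channel.

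Our first lemma, proved in Appendix~A, compares the two moments of $V$ as the field varies.

\begin{lemma}
\label{lem:convex}
For $\beta>0$, define $\Psi_\beta$ on $[0,\epsilon(0,\beta)]$ by $\Psi_\beta(\epsilon(h,\beta))=\kappa(h)\epsilon(h,\beta)$ and $\Psi_\beta(0)=0$. Then $\Psi_\beta$ is strictly convex.
\end{lemma}

In particular, $\Psi_\beta(x)/x$ is strictly increasing, which means that $\kappa(h)<\kappa(0)$ for $h\ne0$. By \eqref{eq:rate} and integration, for $0<h<\infty$,
\begin{equation}
\label{eq:ratio}
\frac{\epsilon(h,\beta)}{\epsilon(0,\beta)}\quad\text{and}\quad\frac{C(h,\beta)}{C(\beta)}\quad\text{are strictly increasing in }\beta.
\end{equation}
So the MMSE of a biased spin decays more slowly than that of an unbiased one. The next lemma, proved in Appendix~B, limits this slowdown and supplies a test function.

\begin{lemma}
\label{lem:bounds}
Fix $\beta>0$. For all $h\ge0$:

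\noindent(a) $0\le\tau(h)<1$ and $\tau(h)\le h/(1+\beta)$.

\noindent(b) $\kappa(h)\ge\kappa(0)[1-\tau^2(h)]$.

\noindent(c) The function $\gamma(h)=2-2\exp\{-\frac12\int_0^h\sqrt{1-\tau^2(x)}\,\dd x\}$ satisfies
\[
0\le\gamma'+\tfrac12(1-\tau)\gamma\le\sqrt{1-\tau^2},\qquad \gamma^2(h)\ln(1+e^{2h})\ge2\beta\tau^2(h).
\]
\end{lemma}

Finally, let $\bxi$ be a Gaussian vector with independent components of variance $\beta$, and let $G$ be a bounded Lipschitz function of $\bxi$. Gross's inequality \cite{Gross} states that $\bE\{G^2\ln(G^2/\bE\{G^2\})\}\le2\beta\,\bE\|\nabla G\|^2$. Together with the nonnegativity of relative entropy, it gives
\begin{equation}
\label{eq:lsi}
\bE\{G^2\ln\Lambda\}\le2\beta\,\bE\|\nabla G\|^2\qquad\text{whenever }\Lambda\ge0\text{ and }\bE\{\Lambda\}\le1,
\end{equation}
where $0\ln0=0$.

\section{Theoretical Derivations}
\label{s:theory}

\subsection{Arbitrarily Dependent Labels}

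Equation \eqref{eq:extrinsic} represents every finite--length MMSE by a martingale. To see that every martingale can be realized, we use a multilevel version of the hierarchical ensemble of \cite{MGS}. Its rates are tuned so that the $k$th level becomes decodable at a prescribed SNR $\beta_k$. The outcome, derived in Appendix~C, is the following.

\begin{lemma}
\label{lem:code}
Let $U_0,\ldots,U_K$ be finite--valued random variables, where $U_0$ is constant and each is a function of the next. Let the label $S$ be a function of $U_K$, and let $0=\beta_0<\beta_1<\cdots<\beta_K<\beta_{K+1}=\infty$. Then the curve
\[
m(\beta)=\bE\{\phi(P_{S|U_k},\beta)\},\qquad \beta_k\le\beta<\beta_{k+1},\quad k=0,\ldots,K,
\]
is attainable with composition $P_S$.
\end{lemma}

\begin{theorem}
\label{th:general}
Let $\calA$ be finite and let each $\nu_a$ have a finite second moment. A curve $m$ is attainable with composition $Q$ if and only if there is a martingale $\{\Pi_\beta,\ \beta>0\}$ of distributions on $\calA$, with mean $Q$, such that
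\begin{equation}
\label{eq:martingale}
m(\beta)=\bE\{\phi(\Pi_\beta,\beta)\}\qquad\text{for all }\beta>0.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $m$ is attainable with composition $Q$. The restriction of $\Pi^{(n)}$ to rational times lies in a compact metrizable space. Along a subsequence, it therefore converges in distribution to some $\{\tilde\Pi_r\}$. By boundedness, the limit is a martingale with mean $Q$. By \eqref{eq:extrinsic} and the monotonicity of $M_n$,
\[
m(r)\le\bE\{\phi(\tilde\Pi_r,r)\}\le m(r-)
\]
for every rational $r>0$. Let $\Pi_\beta$ be the limit of $\tilde\Pi_r$ as $r$ decreases strictly to $\beta$. It exists almost surely and in $L^1$ by backward martingale convergence, and it is again a martingale with mean $Q$. The right--continuity of $m$ gives \eqref{eq:martingale}.

Conversely, assume \eqref{eq:martingale}. Take a grid $\beta_1<\cdots<\beta_K$ and a finite partition of the simplex into cells of diameter at most $\delta$. For $1\le k<K$, let $U_k$ list the cells containing $\Pi_{\beta_1},\ldots,\Pi_{\beta_k}$. Given $\Pi_{\beta_1},\ldots,\Pi_{\beta_{K-1}}$, draw $S$ from $\Pi_{\beta_{K-1}}$, and put $U_K=(U_{K-1},S)$. Then $P_S=Q$, and for $1\le k<K$ the distribution $P_{S|U_k}=\bE\{\Pi_{\beta_k}|U_k\}$ is within $\delta$ of $\Pi_{\beta_k}$.

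Now let $\delta$ and the mesh tend to zero, with $\beta_K\to\infty$. Fix $\beta>0$ and let $\beta_k\le\beta<\beta_{k+1}$. Since $\phi$ is uniformly continuous on compact sets, the curve of Lemma~\ref{lem:code} takes the value $m(\beta_k)+o(1)$ at $\beta$. These attainable curves thus converge to $m$.
\end{proof}

\subsection{Binary Signals}

For a binary prior, the extrinsic distribution is that of a spin in a random field $H\in[-\infty,\infty]$, and \eqref{eq:extrinsic} becomes $M_n(\beta)=\bE\{\epsilon(H,\beta)\}$. We may therefore define the \emph{effective field} $h_n(\beta)\in[0,\infty]$ by
\[
M_n(\beta)=\epsilon(h_n(\beta),\beta).
\]

\begin{theorem}
\label{th:binary}
(a) For every binary prior of every length, $h_n(\beta)$ is nondecreasing in $\beta$.

\noindent(b) A curve $m$ is attainable by binary priors with $\frac1n\sum_i\bE\{X_i\}\to a$ if and only if
\[
m(\beta)=\epsilon(h(\beta),\beta)
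\]
for a nondecreasing, right--continuous function $h:(0,\infty)\to[0,\infty]$ with $\tanh h\ge|a|$.
\end{theorem}

Part (a) is a single--crossing property. Once the normalized MMSE of a binary vector is at or below that of an i.i.d.\ binary vector, it stays so at all higher SNR values.

\begin{proof}
(a) If $\bX$ is deterministic, then $h_n\equiv\infty$. Otherwise $M_n>0$, and $h_n$ is finite and continuous. Keep only the diagonal terms of \eqref{eq:second}, condition on the extrinsic field, and apply \eqref{eq:rate}, Lemma~\ref{lem:convex} and Jensen's inequality:
\[
-M_n'(\beta)\ge\frac1n\sum_i\bE\{\Gamma_{ii}^2\}=\bE\{\Psi_\beta(\epsilon(H,\beta))\}\ge\Psi_\beta(M_n(\beta)).
\]
Wherever $h_n>0$, it is differentiable, and
\[
M_n'=\frac{\partial\epsilon}{\partial h}\,h_n'-\Psi_\beta(M_n),\qquad \frac{\partial\epsilon}{\partial h}<0.
\]
Hence $h_n'\ge0$ there. A continuous nonnegative function with this property is nondecreasing.

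(b) If $m$ is attainable, then $m\le\epsilon(0,\cdot)$, so $m$ defines a right--continuous function $h$. At continuity points of $m$ we have $h_n\to h$, so $h$ is nondecreasing. By Theorem~\ref{th:general} and the concavity of $\phi$, $m$ is at most the MMSE of a spin of mean $a$. This says that $\tanh h\ge|a|$.

Conversely, put $t(\beta)=\tanh h(\beta)$ and identify a distribution on $\{-1,+1\}$ with its mean. Consider the Markov process that starts at $a$ and passes from a value $x$, at any earlier time, to the values $\pm t(\beta)$ at time $\beta$ with probabilities $\frac12[1\pm x/t(\beta)]$. (It stays at zero while $t(\beta)=0$.) These transition probabilities are consistent, because a distribution on two given points is determined by its mean. The process is a martingale satisfying \eqref{eq:martingale}, so Theorem~\ref{th:general} applies.
\end{proof}

\subsection{Binary Linear Codes}

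The proof above discarded the off--diagonal terms of \eqref{eq:second}. For a superposition code this loses nothing. The decoded cloud center exerts a field on each spin, and whether that field has the wrong sign is decided by the codeword, not by the noise.

In a linear code all codewords are equivalent, so an extrinsic field of the wrong sign must be caused by the noise. Such a field is sensitive to the other observations, and this sensitivity is exactly what the off--diagonal terms measure. We now show that these terms always make up for the slowdown in \eqref{eq:ratio}.

\begin{theorem}
\label{th:linear}
(a) For every linear prior of every length, and every coordinate $i$, the ratio $\mmse(X_i|\bY)/\epsilon(0,\beta)$ is nonincreasing in $\beta$. Consequently, $I_n(\beta)$ is a concave function of the capacity $C(\beta)$.

\noindent(b) A curve $m$ is attainable by linear priors if and only if
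\[
m(\beta)=w(\beta)\,\epsilon(0,\beta)
\]
for a nonincreasing, right--continuous function $w:(0,\infty)\to[0,1]$.
\end{theorem}

\begin{proof}
(a) After changing the signs of some coordinates, we may assume that $\bX$ is uniform on a subgroup $\calC$. We may also assume that $X_i$ is not constant. Fix $\beta$ and put $\bxi=\beta\bY$. The extrinsic field at site $i$ is
\[
H(\bxi)=\frac12\ln\frac{\sum_{\bx\in\calC:\,x_i=+1}\exp\{\sum_{j\ne i}x_j\xi_j\}}{\sum_{\bx\in\calC:\,x_i=-1}\exp\{\sum_{j\ne i}x_j\xi_j\}}.
\]
It is smooth and Lipschitz, and it does not depend on $\xi_i$. We have $\bE\{X_i|\bxi\}=\tanh(\xi_i+H)$, and $\Gamma_{ij}$ is the derivative of this expression with respect to $\xi_j$. Thus $\sum_j\Gamma_{ij}^2=\sech^4(\xi_i+H)(1+\|\nabla H\|^2)$. Abbreviate $\epsilon(h)=\epsilon(h,\beta)$. Averaging over $\xi_i$ given the other observations, we obtain from \eqref{eq:second} and \eqref{eq:rate}
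\begin{equation}
\label{eq:exact}
\mmse(X_i|\bY)=\bE\{\epsilon(H)\},\qquad
-\frac{\dd}{\dd\beta}\mmse(X_i|\bY)=\bE\{\kappa(H)\epsilon(H)(1+\|\nabla H\|^2)\}.
\end{equation}

Next we use linearity. Multiplying $\bxi$ componentwise by $\bx\in\calC$ multiplies $H$ by $x_i$ and leaves $\|\nabla H\|$ unchanged. Hence the conditional distribution of $(X_iH,\|\nabla H\|)$ given $\bX$ does not depend on $\bX$. Let $\bE_+$ denote expectation given $\bX=(1,\ldots,1)$. Given $\{\xi_j,\,j\ne i\}$, and when $H\ne0$, the event $X_iH<0$ has probability $1/(1+e^{2|H|})$. So for every nonnegative function $F$ of $(|H|,\|\nabla H\|)$,
\begin{equation}
\label{eq:wrong}
\bE_+\{F\cdot1\{H<0\}\}=\bE\{F\cdot1\{X_iH<0\}\}=\bE\left\{\frac{F\cdot1\{H\ne0\}}{1+e^{2|H|}}\right\}.
\end{equation}

Under $\bE_+$, the vector $\bxi$ is Gaussian with independent components of variance $\beta$. We apply \eqref{eq:lsi} with
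\[
\Lambda=(1+e^{2|H|})\,1\{H<0\},\qquad G=g(|H|)\,1\{H<0\},\qquad g(h)=\gamma(h)\sqrt{(1+e^{2h})\epsilon(h)}.
\]
By \eqref{eq:wrong}, $\bE_+\{\Lambda\}\le1$. By \eqref{eq:eps}, $(1+e^{2h})\epsilon(h)=2e^{h-\beta/2}u_1(h)$. This function is at most $4$, since $\sech x\le2e^{-x}$, and its logarithmic derivative is $1-\tau$. Lemma~\ref{lem:bounds}(c) therefore gives
\[
g'(h)^2=(1+e^{2h})\epsilon(h)\left[\gamma'+\tfrac12(1-\tau)\gamma\right]^2\le(1+e^{2h})\epsilon(h)[1-\tau^2(h)].
\]
As $g(0)=0$, the function $G$ is bounded and Lipschitz, and $\nabla G=0$ almost everywhere on $\{H\ge0\}$. Rewriting both sides of \eqref{eq:lsi} by means of \eqref{eq:wrong}, we get
\[
\bE\{\epsilon(H)\gamma^2(|H|)\ln(1+e^{2|H|})\}\le2\beta\,\bE\{\epsilon(H)[1-\tau^2(H)]\|\nabla H\|^2\}.
\]
The last inequality of Lemma~\ref{lem:bounds}(c) turns this into
\begin{equation}
\label{eq:hardy}
\bE\{\epsilon(H)\tau^2(H)\}\le\bE\{\epsilon(H)[1-\tau^2(H)]\|\nabla H\|^2\}.
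\end{equation}
Combining \eqref{eq:exact}, Lemma~\ref{lem:bounds}(b) and \eqref{eq:hardy},
\begin{align*}
-\frac{\dd}{\dd\beta}\mmse(X_i|\bY)
&\ge\kappa(0)\,\bE\{\epsilon(H)[1-\tau^2(H)](1+\|\nabla H\|^2)\}\\
&\ge\kappa(0)\,\bE\{\epsilon(H)\}=\kappa(0)\mmse(X_i|\bY).
\end{align*}
By \eqref{eq:rate}, $\kappa(0)=-\dd\ln\epsilon(0,\beta)/\dd\beta$, so the ratio is nonincreasing. The concavity follows from $\dd I_n/\dd C=nM_n(\beta)/\epsilon(0,\beta)$.

(b) Necessity follows from (a) and the bound $M_n\le\epsilon(0,\cdot)$.

For sufficiency, fix $b>0$. Linear codes achieve the capacity of binary--input symmetric channels \cite[Sect.~6.2]{Gallager}, so there are linear codes with rate tending to $C(b)$ and $I_n(b)/n\to C(b)$. The function $nC(\beta)-I_n(\beta)$ is nonnegative and nondecreasing, and $I_n/n$ never exceeds the rate. Hence $I_n(\beta)/n\to C(\min\{\beta,b\})$, and $w(\beta)=1\{\beta<b\}$ is attainable, as in \cite{PSS}. The zero code and the uncoded signal give $w\equiv0$ and $w\equiv1$. Placing independent linear codes on consecutive segments of the block gives all convex combinations of these functions. Every admissible $w$ is a limit of such combinations.
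\end{proof}

\section{Examples}
\label{s:examples}

We first locate the binary counterparts of the ensembles of \cite{MGS} within this description. We then derive three consequences for coding, and finally return to sparse signals. In Subsections~\ref{ss:shapes}--\ref{ss:interferer}, we fix $0<\beta_1<\beta_2$ and write $C_k=C(\beta_k)$.

\subsection{Hierarchical and Tree--Structured Codes}
\label{ss:shapes}

For $0<h<\infty$ and $0<\lambda<1$, consider the two curves
\[
m_{\rm sup}(\beta)=\begin{cases}\epsilon(0,\beta),&\beta<\beta_1\\ \epsilon(h,\beta),&\beta_1\le\beta<\beta_2\\ 0,&\beta\ge\beta_2\end{cases}
\qquad
m_{\rm tree}(\beta)=\begin{cases}\epsilon(0,\beta),&\beta<\beta_1\\ \lambda\,\epsilon(0,\beta),&\beta_1\le\beta<\beta_2\\ 0,&\beta\ge\beta_2.\end{cases}
\]
The first belongs to a binary superposition code with rates $C_1-C(h,\beta_1)$ and $C(h,\beta_2)$. The second is the tree--code curve of \cite{MGS}, with $1/(1+\beta)$ replaced by $\epsilon(0,\beta)$. By Theorem~\ref{th:linear} and \eqref{eq:ratio}, linear codes attain the second curve, and no sequence of linear codes attains the first.

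The location of the phase transitions, on the other hand, is unrestricted. Every countable subset of $(0,\infty)$ is the jump set of some admissible $w$. It is therefore the set of first--order transitions of some sequence of linear codes.

\subsection{Mrs.\ Gerber's Lemma Between Two Gaussian Channels}

\begin{corollary}
\label{cor:mgl}
For every binary prior and every $h\ge0$, the inequality $I_n(\beta_2)\ge nC(h,\beta_2)$ implies $I_n(\beta_1)\ge nC(h,\beta_1)$. For every linear prior, $I_n(\beta_1)/C_1\ge I_n(\beta_2)/C_2$.
\end{corollary}

\begin{proof}
The function $I_n(\beta)-nC(h,\beta)$ vanishes at zero. By Theorem~\ref{th:binary}(a), its derivative never passes from negative to positive values. So its minimum on $[0,\beta_2]$ is attained at an endpoint. The second claim follows from the concavity in Theorem~\ref{th:linear}(a).
\end{proof}

The first bound is met by i.i.d.\ spins, and the second by leaving some coordinates uncoded and freezing the rest. The lemma of Wyner and Ziv \cite{WZ}, and its extension to symmetric channels by Chayat and Shamai \cite{CS}, constrain the entropy of the input. For the Gaussian channel, that is the limiting case $\beta_2\to\infty$.

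\subsection{Linear Codes for the Degraded Broadcast Channel}

Suppose that independent uniform binary messages $W_1$ and $W_2$, of rates $R_1$ and $R_2$, are encoded into $\bX\in\{-1,+1\}^n$. Receiver $k$ observes $\bX$ at SNR $\beta_k$ and must decode $W_k$.

\begin{corollary}
If the encoders are affine maps over the binary field, followed by antipodal signaling, and both error probabilities tend to zero, then
\begin{equation}
\label{eq:ts}
\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1.
\end{equation}
\end{corollary}

\begin{proof}
Given $W_1$, the signal has a linear prior. Let $D(\beta)=I(\bX;\bY|W_1)$. Fano's inequality gives $nR_2\le D(\beta_2)+o(n)$ and $nR_1\le nC_1-D(\beta_1)+o(n)$. Corollary~\ref{cor:mgl} gives $D(\beta_1)/C_1\ge D(\beta_2)/C_2$.
\end{proof}

The region \eqref{eq:ts} is that of time sharing. Superposition coding \cite{Bergmans} achieves the pairs $(C_1-C(h,\beta_1),\,C(h,\beta_2))$, and by \eqref{eq:ratio} these violate \eqref{eq:ts} for every $0<h<\infty$. Thus any gain over time sharing on this channel requires a nonlinear encoder, whatever decoders are used.

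\subsection{Estimation of an Undecodable Interferer}
\label{ss:interferer}

One motivation offered in \cite{MGS} for estimating codewords is interference cancellation. A codeword of rate $R$ is meant for a receiver at SNR $\beta_2$, and another user, at SNR $\beta_1$, wishes to estimate and subtract it. Under a power constraint, the least possible MMSE was found in \cite{BS}. For binary signaling the answer is as follows.

\begin{corollary}
Let $C_1<R<C_2$, and consider sequences of priors with $\liminf I_n(\beta_2)/n\ge R$. Over binary priors, the infimum of $\liminf M_n(\beta_1)$ is $\epsilon(h_R,\beta_1)$, where $h_R\in(0,\infty)$ is the unique solution of
\[
R=C_1+C(h_R,\beta_2)-C(h_R,\beta_1).
\]
Over linear priors, the infimum is the strictly larger number $\dfrac{R-C_1}{C_2-C_1}\,\epsilon(0,\beta_1)$.
\end{corollary}

\begin{proof}
The difference $C(h,\beta_2)-C(h,\beta_1)=\frac12\int_{\beta_1}^{\beta_2}\epsilon(h,\beta)\dd\beta$ decreases strictly from $C_2-C_1$ to zero as $h$ grows, so $h_R$ is well defined. For a binary prior,
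\[
\frac{I_n(\beta_2)}n\le C_1+\frac12\int_{\beta_1}^{\beta_2}M_n(\beta)\,\dd\beta.
\]
By Theorem~\ref{th:binary}(a), the integrand is at most $\epsilon(h_n(\beta_1),\beta)$. For a linear prior it is at most $M_n(\beta_1)\epsilon(0,\beta)/\epsilon(0,\beta_1)$, by Theorem~\ref{th:linear}(a). This gives the two lower bounds.

To approach them, take $h=0$ (respectively, $w=1$) below $\beta_1-\delta$. From there on, take the constant value for which $\frac12\int_0^{\beta_2}m(\beta)\dd\beta=R$. Apply part (b) of the relevant theorem, and let $\delta\to0$. Finally, \eqref{eq:ratio} gives $R-C_1>(C_2-C_1)\epsilon(h_R,\beta_1)/\epsilon(0,\beta_1)$, which is the strict inequality.
\end{proof}

\subsection{Estimation of Sparse Signals}

For sparse signals with a fraction $p\in(0,1)$ of active sites, the martingale of Theorem~\ref{th:general} takes values in $[0,1]$ and has mean $p$. The concavity of $\phi$ gives
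\[
\frac{p\sigma^2}{1+\beta\sigma^2}\le m(\beta)\le\phi(p,\beta).
\]
The two bounds correspond to a known support and to an i.i.d.\ support. They are distinct, because $\bE\{X|Y,S\}\ne\bE\{X|Y\}$ with positive probability. A martingale that stays at $p$ and then jumps to $\{0,1\}$ crosses the whole gap in one transition, at any prescribed SNR.

Linear constraints involving several SNR values can be computed exactly. Given $\beta_1<\cdots<\beta_K$ and real weights $\lambda_k$, set $F_{K+1}=0$, and let $F_k$ be the upper concave envelope on $[0,1]$ of $\lambda_k\phi(\cdot,\beta_k)+F_{k+1}$. Then
\[
\max_m\ \sum_{k=1}^K\lambda_km(\beta_k)=F_1(p),
\]
where the maximum is over curves attainable with composition $p$. The upper bound follows from \eqref{eq:martingale} by Jensen's inequality and backward induction. Equality holds for the piecewise constant martingale that splits, at each $\beta_k$, into the one or two points at which the envelope is attained. Such envelopes go back to \cite{WW}.

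The single--crossing property of Theorem~\ref{th:binary} does not carry over to this model. Fix $\beta_0$, and take a known support of density $\rho>p$, so close to $p$ that $\rho\sigma^2/(1+\beta_0\sigma^2)<\phi(p,\beta_0)$. Since $\beta\phi(p,\beta)\to p$ as $\beta\to\infty$ \cite{WV}, this inequality is reversed at high SNR.

Finally, consider the supports studied in \cite{MGS}, whose probability depends only on the fraction $\Theta_n$ of active sites. Revealing $\Theta_n$ changes $I_n$ by at most $\ln(n+1)$. Given $\Theta_n$, the relative entropy between the distribution of $\bS$ and the product of its marginals is at most $\ln(n+1)$. By data processing, the same holds for $\bY$. Therefore
\[
\frac{I_n(\beta)}n=\frac12\int_0^\beta\bE\{\phi(\Theta_n,t)\}\,\dd t+O\left(\frac{\ln n}n\right).
\]
Every limit curve is thus $\bE\{\phi(\Theta,\beta)\}$ for some random variable $\Theta$, and corresponds to a martingale that is constant in $\beta$. Such a curve may jump as the parameters of the prior vary. It is, however, continuous in $\beta$, so the first--order transition in temperature suggested in \cite{MGS} does not occur for these priors, as long as they do not depend on $\beta$. The coded supports of Lemma~\ref{lem:code} do produce such transitions.

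\section*{Appendix A -- A Single Spin: Proof of Lemma~\ref{lem:convex}}

By the density given in Section~\ref{s:spin}, the variable $|h+\xi|$ has a density on $(0,\infty)$ of the form
\[
k(h,x)=a(h)\,b(x)\cosh(hx/\beta),\qquad a,b>0.
\]
Let $0\le h_1<h_2<h_3$ and $0<x_1<x_2<x_3$. Expanding $\cosh$ in its power series and using the Cauchy--Binet formula, we get
\[
\det[\cosh(h_rx_s/\beta)]_{r,s}=\sum_{0\le j_1<j_2<j_3}\frac{\det[h_r^{2j_t}]_{r,t}\,\det[x_s^{2j_t}]_{s,t}}{\prod_t\beta^{2j_t}(2j_t)!}.
\]
The generalized Vandermonde determinants on the right are nonnegative \cite{Karlin}, and the term $(j_1,j_2,j_3)=(0,1,2)$ is positive. So $\det[k(h_r,x_s)]>0$.

Put $v(x)=\sech^2x$ and $\epsilon_r=\epsilon(h_r,\beta)$. The integrals of $1$, $v$ and $v^2$ against $k(h_r,\cdot)$ are $1$, $\epsilon_r$ and $\Psi_\beta(\epsilon_r)$. The integral form of the Cauchy--Binet formula gives
\[
\det[1,\ \epsilon_r,\ \Psi_\beta(\epsilon_r)]_{r=1}^3=\int_{0<x_1<x_2<x_3}\det[k(h_r,x_s)]\prod_{s<t}[v(x_t)-v(x_s)]\,\dd x_1\dd x_2\dd x_3.
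\]
This is negative, because $v$ is strictly decreasing. Dividing by the negative number $\prod_{r<s}(\epsilon_s-\epsilon_r)$ shows that every second divided difference of $\Psi_\beta$ on $(0,\epsilon(0,\beta)]$ is positive. Since $0\le\Psi_\beta(x)\le x$, the function is also continuous at zero, and the lemma follows.

\section*{Appendix B -- A Single Spin: Proof of Lemma~\ref{lem:bounds}}

\paragraph{Part (a).}
We have $\sech x\,(1\pm\tanh x)=e^{\pm x}\sech^2x$. Completing the square in the Gaussian integral gives
\begin{equation}
\label{eq:shift}
u_1(h)[1\pm\tau(h)]=e^{\pm h+\beta/2}u_2(h\pm\beta).
\end{equation}
Hence $|\tau|<1$. We have already noted that $\tau\ge0$ for $h\ge0$.

Differentiating $\ln u_1$ twice gives $\tau'=1/\beta-\mathrm{Var}/\beta^2$, where $\mathrm{Var}$ is the variance of the density proportional to $\sech(x)e^{-(x-h)^2/(2\beta)}$. The Fisher information of this density is the mean of $\sech^2x+1/\beta$, which is at most $1+1/\beta$. By the Cram\'er--Rao inequality, $\mathrm{Var}\ge\beta/(1+\beta)$. Thus $\tau'\le1/(1+\beta)$, and (a) follows since $\tau(0)=0$.

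\paragraph{Part (b).}
From $\sech''=\sech-2\sech^3$ we get $u_1''=u_1-2u_3$, that is, $2\kappa=1-\tau^2+\tau'$. By \eqref{eq:shift},
\[
\artanh\tau(h)=h+\frac12\ln\frac{u_2(h+\beta)}{u_2(h-\beta)}.
\]
With $\eta=-u_2'/u_2$, these two identities give
\begin{equation}
\label{eq:window}
\frac{\kappa(h)}{1-\tau^2(h)}=\frac{1+(\artanh\tau)'(h)}2=1-\frac14\int_{h-\beta}^{h+\beta}\eta'(x)\,\dd x.
\end{equation}

We claim that the odd function $\eta$ is concave on $[0,\infty)$. The argument is of the kind used for the GHS inequality \cite{EMN}. Since $u_2$ solves the heat equation, $\partial_\beta\eta=\frac12\eta''-\eta\eta'$. So $\omega=\eta''$ satisfies
\[
\partial_\beta\omega=\tfrac12\omega''-\eta\,\omega'-3\eta'\omega.
\]
Each derivative of $\sech^2$ is bounded in absolute value by a constant times $\sech^2$. Therefore $\eta$ and its derivatives in $h$ are bounded, and they are continuous up to $\beta=0$. At $\beta=0$ we have $\eta=2\tanh$, so $\omega\le0$ for $h\ge0$. At $h=0$ we have $\omega=0$ for all $\beta$. The maximum principle for bounded solutions of parabolic equations with bounded coefficients \cite[Ch.~2]{Friedman} now gives $\omega\le0$ for all $h\ge0$ and $\beta\ge0$.

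Thus $\eta'$ is even and nonincreasing on $[0,\infty)$, and its integral over an interval of length $2\beta$ is largest when the interval is centered at zero. So \eqref{eq:window} is smallest at $h=0$, where it equals $\kappa(0)$.

\paragraph{Part (c).}
We have $0\le\gamma<2$ and $\gamma'=(1-\gamma/2)\sqrt{1-\tau^2}$. The first pair of inequalities follows from $0\le1-\tau\le\sqrt{1-\tau^2}$.

For the last inequality, let $h>0$, and put $s=\min\{h,1+\beta\}$ and $\theta=s/(1+\beta)$. Then $\theta\le\min\{1,s\}$. By (a), $\tau(h)\le\theta$, so that
\[
\beta\tau^2(h)\le\beta\theta^2=\theta(s-\theta).
\]
Also by (a),
\[
T=\int_0^h\sqrt{1-\tau^2(x)}\,\dd x\ge s\int_0^1\sqrt{1-\theta^2t^2}\,\dd t\ge s\left(1-\frac{\theta^2}4\right)\ge\frac s{1+\theta^2/3}.
\]
In the middle step we used that the integral over $t$ is concave in $\theta^2$, with values $1$ at $\theta=0$ and $\pi/4>3/4$ at $\theta=1$. Since $1-e^{-x}\ge x/(1+x)$, we have $1/\gamma(h)\le1/T+1/2$. Altogether,
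\begin{equation}
\label{eq:elementary}
\frac{\beta\tau^2(h)}{\gamma^2(h)}\le\theta(s-\theta)\left(\frac{1+\theta^2/3}s+\frac12\right)^2.
\end{equation}
On the other hand, $1+e^{2h}\ge\max\{2e^s,e^{2s}\}$ and $\ln2>2/3$, so
\[
\tfrac12\ln(1+e^{2h})\ge\ell(s),\qquad \ell(s)=\max\{\tfrac13+\tfrac s2,\ s\}.
\]
It remains to check that the right side of \eqref{eq:elementary} is at most $\ell(s)$.
\begin{itemize}
\item If $s\le2$, then $\theta(s-\theta)\le s^2/4$ and $\theta^2\le s$, so it is at most $\frac14(1+5s/6)^2$. At $s=0,\frac23,2$ this convex function equals $\frac14,\frac{49}{81},\frac{16}9$, whereas $\ell$ equals $\frac13,\frac23,2$. Since $\ell$ is linear between these points, the bound holds on $[0,2]$.
\item If $s\ge2$, then $\theta(s-\theta)\le s-1$, so it is at most $(s-1)(\frac4{3s}+\frac12)^2$. For $2\le s\le3$ this is at most $\frac{49}{36}(s-1)\le s$. For $s\ge3$ it is at most $s-1$.
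\end{itemize}

\section*{Appendix C -- The Hierarchical Ensemble: Proof of Lemma~\ref{lem:code}}

Let $X\sim\nu_S$ given $U_K$, and let $Y_\beta$ be the scalar channel output at SNR $\beta$. Define
\[
R_k=I(U_k;Y_{\beta_k}|U_{k-1}),\qquad f_k(\beta)=\sum_{j=1}^kR_j+I(X;Y_\beta|U_k).
\]
Then $f_k(\beta)-f_{k-1}(\beta)=R_k-I(U_k;Y_\beta|U_{k-1})$. This is nonnegative for $\beta\le\beta_k$ and nonpositive for $\beta\ge\beta_k$. Hence $f=\min_{0\le k\le K}f_k$ coincides with $f_k$ on $[\beta_k,\beta_{k+1}]$, and by the I--MMSE relation, $2f'=m$ away from the points $\beta_k$. It suffices to find priors of the right composition with $I_n/n\to f$.

Build a tree of depth $K$ in which every node of level $k-1$ has $N_k=\lceil e^{nR_k}\rceil$ children. The root carries the constant $n$--vector with entries $U_0$. Each child carries an $n$--vector drawn from that of its parent, letter by letter, according to $P_{U_k|U_{k-1}}$, independently for different children. Call the labeled tree $\calC$. It defines a prior: choose a leaf uniformly, and read $\bS$ from its vector. Let $I_\calC$ be the mutual information of this prior at a fixed SNR $\beta$.

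Let $\bU_k$ be the vector at the level--$k$ ancestor of the chosen leaf, and put
\[
L_k=\sum_{j=1}^k\ln N_j+\sum_{i=1}^n\ln\frac{p(Y_i|X_i)}{p(Y_i|U_{k,i})},
\]
where $p$ denotes single--letter densities. Under the ensemble, the terms of the last sum are i.i.d.\ and integrable, so $L_k/n\to f_k(\beta)$ in $L^1$.

For an upper bound, reveal the level--$k$ ancestor at a cost of $\sum_{j\le k}\ln N_j$. The remaining conditional mutual information can only increase if the true conditional output density is replaced by $\prod_ip(y_i|U_{k,i})$. Thus
\begin{equation}
\label{eq:upper}
I_\calC\le\bE\{L_k|\calC\}\qquad\text{for every }k.
\end{equation}

For a lower bound, we split the partition function by levels, as in the generalized random energy model \cite{Derrida} and in \cite{MGS}. Write the output density of the code, evaluated at $\bY$, as $Z_0+\cdots+Z_K$. Here $Z_k$ collects the leaves whose last common ancestor with the chosen leaf is at level $k$. These form at most a fraction $(N_1\cdots N_k)^{-1}$ of all leaves. Given the chosen path, its vectors, $\bX$ and $\bY$, the mean of $Z_k$ is therefore at most
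\[
(N_1\cdots N_k)^{-1}\prod_ip(Y_i|U_{k,i})=e^{-L_k}\prod_ip(Y_i|X_i).
\]
By Jensen's inequality,
\[
\bE\{I_\calC\}\ge-\bE\Big\{\ln\sum_ke^{-L_k}\Big\}\ge\bE\{\min_kL_k\}-\ln(K+1)=nf(\beta)-o(n).
\]

For an index $k$ with $f_k(\beta)=f(\beta)$, the gap in \eqref{eq:upper} is thus nonnegative with mean $o(n)$. So $I_\calC/n\to f(\beta)$ in $L^1$. By the law of large numbers, the average marginal of $\bS$ given $\calC$ tends to $P_S$ in $L^1$ as well. We can therefore select a deterministic sequence of trees along which the average marginal converges to $P_S$ and $I_n(\beta)/n\to f(\beta)$ for every rational $\beta$. By monotonicity of $I_n$ and continuity of $f$, the convergence holds for all $\beta$.

\begin{thebibliography}{99}

\bibitem{Bergmans} P.~P.~Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~19, 1973.

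\bibitem{BN} K.~Bhattad and K.~R.~Narayanan, ``An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~53, 2007.

\bibitem{BPPS} R.~Bustin, M.~Payar\'o, D.~P.~Palomar and S.~Shamai, ``On MMSE crossing properties and implications in parallel vector Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~59, 2013.

\bibitem{BS} R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~59, 2013.

\bibitem{CS} N.~Chayat and S.~Shamai, ``Extension of an entropy property for binary input memoryless symmetric channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~35, 1989.

\bibitem{Derrida} B.~Derrida, ``A generalization of the random energy model which includes correlations between energies,'' \emph{J.\ Physique Lett.}, vol.~46, 1985.

\bibitem{EMN} R.~S.~Ellis, J.~L.~Monroe and C.~M.~Newman, ``The GHS and other correlation inequalities for a class of even ferromagnets,'' \emph{Comm.\ Math.\ Phys.}, vol.~46, 1976.

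\bibitem{Friedman} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice--Hall, 1964.

\bibitem{Gallager} R.~G.~Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{Gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer.\ J.\ Math.}, vol.~97, 1975.

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~51, 2005.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~57, 2011.

\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, vol.~I, Stanford University Press, 1968.

\bibitem{MMRU} C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~55, 2009.

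\bibitem{MGS} N.~Merhav, D.~Guo and S.~Shamai, ``Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~56, 2010; arXiv:0812.4889.

\bibitem{PP} M.~Payar\'o and D.~P.~Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~55, 2009.

\bibitem{PSS} M.~Peleg, A.~Sanderovich and S.~Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{European Trans.\ Telecommunications}, vol.~18, 2007.

\bibitem{RP} G.~Reeves and H.~D.~Pfister, ``Understanding phase transitions via mutual information and MMSE,'' arXiv:1907.02095, 2019.

\bibitem{RPRM} G.~Reeves and H.~D.~Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~70, 2024.

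\bibitem{TZ} J.-P.~Tillich and G.~Z\'emor, ``The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~50, 2004.

\bibitem{WW} H.~S.~Witsenhausen and A.~D.~Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~21, 1975.

\bibitem{WV} Y.~Wu and S.~Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~57, 2011.

\bibitem{WZ} A.~D.~Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~19, 1973.

\end{thebibliography}

\end{document}
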